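# The exact worst-case exponent of the boosted scaled subgradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the line search of the boosted scaled subgradient method (BSSM) of Ferreira, Santos and Souza affects its worst-case rate when the DC objective is convex. Under an explicit upper bound on the Armijo constant $\rho$, the largest optimality gap after $N$ iterations from a given initial distance is $N^{-p+o(1)}$, with $p$ given in closed form. Boosting leaves $p$ unchanged up to a sharp threshold on the trial step $\lambda_{max}$ and lowers it beyond that threshold, although every boosted step decreases the objective. For arbitrary $\rho$, the exponent has order $\min\{1,\lambda_{max}^{-1}+\sqrt\rho\}$. It can therefore be arbitrarily small, however little the scale matrices are allowed to vary. Searching from the auxiliary point, as BSSM does, keeps the exponent away from zero as $\rho\to0$. Beyond the threshold, the same search from the current iterate has exponent $O(\rho)$. The examples need dimension only $O(\log N)$, and the exact exponent is the same under linear constraints.

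## 1. Introduction

We consider the DC problem
$$\min_{x\in\mathbb R^n}\ \phi(x):=g(x)-h(x),\tag{1.1}$$
where $g$ and $h$ are strongly convex with modulus $\sigma$ and $\nabla g$ is $L$-Lipschitz. Ferreira, Santos and Souza [8] proposed BSSM for this problem. Given $w^k\in\partial h(x^k)$ and any symmetric scale matrix $H_k$ with eigenvalues in $[\omega,\varpi]$, the method forms
$$d^k=-\beta H_k^{-1}\big(\nabla g(x^k)-w^k\big),\qquad y^k=x^k+d^k.$$
It then sets $x^{k+1}=y^k+\lambda_kd^k$, where $\lambda_k$ is found by backtracking from $\lambda_{max}$ until
$$\phi(y^k+\lambda_kd^k)\le\phi(y^k)-\rho\lambda_k^2\|d^k\|^2.\tag{1.2}$$

This extra move, called boosting, comes from the boosted DC algorithm [3, 4]. It appears harmless, because it can only improve on $y^k$. Indeed, the bound $\min_{k\le N}\|d^k\|=O(N^{-1/2})$ of [8] holds for every $\lambda_{max}$. The guarantees of BSSM are compared in [8] with those of descent methods for convex functions. For such methods, however, the basic estimate is $\phi(x^N)-\phi^*\le C\|x^0-x^*\|^2/N$, and no counterpart is given there. Two questions arise. Can boosting worsen the order of such an estimate? Does it matter that the search starts at $y^k$ rather than at $x^k$?

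Our aim is to answer both questions, in the affirmative, by computing the exact exponent $p$ of BSSM on convex objectives. The formula is simplest in the limit $\rho\to0$. Let $\omega<\varpi$ and put
$$\ell=L-\sigma,\qquad\lambda_-=\frac{2\omega}{\beta\ell}-1,\qquad\lambda_+=\frac{2\varpi}{\beta\ell}-1.$$
Then $p$ tends to
$$\frac{2\sqrt{(1+\lambda_-)(1+\lambda_+)}}{2+\lambda_-+\lambda_++G},\qquad
G=\begin{cases}0,&\lambda_{max}\le\lambda_-,\\ (\lambda_{max}-\lambda_-)(\lambda_+-\lambda_{max}),&\lambda_-\le\lambda_{max}\le\sqrt{\lambda_-\lambda_+},\\ \lambda_{max}\big(\sqrt{\lambda_+}-\sqrt{\lambda_-}\big)^2,&\lambda_{max}\ge\sqrt{\lambda_-\lambda_+}.\end{cases}\tag{1.3}$$
In the first range, (1.3) equals the Kantorovich ratio $2\sqrt{\omega\varpi}/(\omega+\varpi)$. In the other two, the boosted steps can sustain an oscillation across a narrow valley. The scale matrices convert the oscillating gradient into a drift away from the solution set, and the exponent falls.

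The closest earlier work is the following. Bonettini and Prato [6] proved an $O(1/N)$ rate for scaled gradient projection when the scale matrices approach the identity at a summable rate; see also Salzo [11]. BSSM imposes no such condition. Vernimmen and Glineur [12] studied gradient descent with relative errors, a model that contains scaled steps. They bound the gradient norm by the initial gap, for constant steps up to the stability limit. That limit corresponds to $\lambda_{max}=\lambda_-$, so the last two ranges of (1.3) lie outside their analysis. Abbaszadehpeivasti, de Klerk and Taylor [1] obtained worst-case rates for the boosted DC algorithm, which has no scale matrices. None of these papers gives an exponent that depends on the line search.

Three ingredients of our proofs are familiar. Combining interpolation inequalities with multipliers comes from performance estimation [7]. Passing to the limit in an energy inequality is standard for gradient flows [2]. Smoothed maxima of linear functions are classical hard instances [9].

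Section 2 collects three lemmas, and Section 3 states the assumptions. Section 4 proves the upper bounds and constructs the matching examples. Section 5 treats linear constraints, Section 6 gives numerical values, and Section 7 concludes.

## 2. Preliminaries

This section records the basic inequalities. We write $\mathcal F_\ell$ for the class of differentiable convex functions on a Euclidean space whose gradient is $\ell$-Lipschitz.

**Lemma 2.1** ([5, Theorem 18.15], [10, Theorem 2.1.5]). *A convex function $\phi:\mathbb R^n\to\mathbb R$ belongs to $\mathcal F_\ell$ if and only if $\frac\ell2\|\cdot\|^2-\phi$ is convex. In that case, for all $x,y$,*
$$\frac1{2\ell}\|\nabla\phi(x)-\nabla\phi(y)\|^2\le\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle\le\frac\ell2\|x-y\|^2.$$

The next lemma sharpens the descent lemma when $\phi$ is nearly affine in a direction $v$.

**Lemma 2.2.** *Let $\phi\in\mathcal F_\ell$, $t>0$ and $x,d,v\in\mathbb R^n$. Then*
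$$\frac{\phi(x)-\phi(x+td)}t\ge-\langle\nabla\phi(x),d\rangle-\frac{\ell t}2\|d-v\|^2-\langle\nabla\phi(x+td)-\nabla\phi(x),v\rangle.$$

*Proof.* Put $e=\nabla\phi(x+td)-\nabla\phi(x)$. By Lemma 2.1, the left side is at least $-\langle\nabla\phi(x),d\rangle-\langle e,d\rangle+\|e\|^2/(2\ell t)$. Now use $\langle e,d-v\rangle\le\|e\|^2/(2\ell t)+\frac{\ell t}2\|d-v\|^2$. ∎

For $0<a\le b$, define $Q(u,d):=\|u\|^2+(a+b)\langle u,d\rangle+ab\|d\|^2$.

**Lemma 2.3.** *There is a symmetric matrix $B$ with eigenvalues in $[a,b]$ and $u=-Bd$ if and only if $Q(u,d)\le0$.*

*Proof.* The inequality $Q(u,d)\le0$ says that $\|u+\frac{a+b}2d\|\le\frac{b-a}2\|d\|$. This holds if $u=-Bd$. Conversely, it implies $-u-\frac{a+b}2d=\theta Rd$, where $0\le\theta\le\frac{b-a}2$ and $R$ is a reflection or the identity. Take $B=\frac{a+b}2I+\theta R$. ∎

## 3. The DC problem and assumptions

We study Problem (1.1) under three assumptions.

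- **(H1)** The functions $g,h:\mathbb R^n\to\mathbb R$ are strongly convex with modulus $\sigma>0$.
- **(H2)** The function $\phi$ is convex and attains its minimum $\phi^*$ at a point $x^*$.
- **(H3)** The gradient $\nabla g$ exists and is Lipschitz with constant $L>\sigma$.

Assumptions (H1) and (H3) are those of [8]. Assumption (H2) selects the convex instances. Without it, the method may stop at a critical point that is not a minimizer.

**Remark 3.1.** Let $\ell:=L-\sigma$. The function $\frac\ell2\|\cdot\|^2-\phi=(\frac L2\|\cdot\|^2-g)+(h-\frac\sigma2\|\cdot\|^2)$ is convex. Hence $\phi\in\mathcal F_\ell$ and $\nabla g(x)-\partial h(x)=\{\nabla\phi(x)\}$. Conversely, every $\phi\in\mathcal F_\ell$ with a minimizer satisfies (H1)–(H3), with $h=\frac\sigma2\|\cdot\|^2$ and $g=\phi+h$.

## 4. Boosted scaled subgradient method

This section determines the exponent. We abbreviate $\Lambda:=\lambda_{max}$ and take a constant step size $\beta$, as in the experiments of [8].

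> **Algorithm 1 (BSSM [8]).** Fix $\Lambda>0$, $\rho>0$, $\zeta\in(0,1)$, $0<\omega\le\varpi$ and $0<\beta<\omega/\ell$. Choose $x^0\in\mathbb R^n$. For $k=0,1,\dots$:
>
> 1. Choose a symmetric $H_k$ with eigenvalues in $[\omega,\varpi]$. Set $d^k=-\beta H_k^{-1}\nabla\phi(x^k)$ and $y^k=x^k+d^k$.
> 2. Let $\lambda_k$ be the largest of $\Lambda,\zeta\Lambda,\zeta^2\Lambda,\dots$ that satisfies (1.2).
> 3. Set $x^{k+1}=y^k+\lambda_kd^k$.

Step 2 is well defined by [8, Section 4.1]. If $d^k=0$, the sequence is constant from then on. Set
$$a:=\omega/\beta,\qquad b:=\varpi/\beta,\qquad\alpha:=a-\ell/2,\qquad q:=\frac{2\sqrt{ab}}{a+b},$$
so that $\ell<a\le b$ and $\alpha>0$. Variable step sizes $\beta_k\in[\beta_{min},\beta_{max}]$ can be absorbed into $H_k$. The rate guarantees below then hold with $a=\omega/\beta_{max}$ and $b=\varpi/\beta_{min}$.

**Definition 4.1.** For fixed $\ell$ and fixed parameters of the method, let
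$$W_N:=\sup\frac{\phi(x^N)-\phi^*}{\|x^0-x^*\|^2}.$$
The supremum is over all dimensions, all problems satisfying (H1)–(H3), all $x^0\ne x^*$ and all admissible scale matrices. The *worst-case exponent* is $p^*:=\sup\{r:W_N=O(N^{-r})\}$.

The exact formula for $p^*$ will be proved under the condition
$$\rho\Lambda(\Lambda+2)\le\alpha.\tag{4.1}$$
It involves the constants
$$\eta:=\rho\Lambda^2-\frac\ell2,\qquad z_0:=\frac{\ell(1+\Lambda)}2,\qquad z_1:=\sqrt{(a+\eta)(b+\eta)}-\eta,$$
$$z:=\max\{a,\min\{z_0,z_1\}\},\qquad J:=\frac{(z-a)(b-z)}{z+\eta},\qquad\nu:=a+b-2z-J,$$
and
$$\gamma:=\sqrt{ab+\rho\Lambda^2J},\qquad p:=\frac{2\gamma}{a+b+\Lambda J}.\tag{4.2}$$
Since $a+\eta\ge\alpha>0$, we have $a\le z\le z_1\le b$ and $J\ge0$.

### 4.1. Descent inequalities

The goal of this subsection is the one-step inequality of Proposition 4.4. We begin with the constants.

**Lemma 4.2.** *The following statements hold.*

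*(i) $\nu\ge0$ and $\nu z_0\le\nu z$.*

*(ii) $\gamma^2-z^2=J\ell/2+\nu z\ge0$ and $(1+\Lambda)J+\nu=2(\gamma/p-z)$.*

*(iii) Under (4.1), $p\gamma\ge\rho\Lambda$ and $p\le q$. Moreover, $p=q$ if and only if $J=0$.*

*Proof.* Expanding the definitions gives $(z+\eta)\nu=(z_1+\eta)^2-(z+\eta)^2\ge0$. If $\nu>0$, then $z<z_1$, which forces $z\ge z_0$. This proves (i).

The definition of $J$ gives $ab+J\eta=-z^2+(a+b-J)z=z^2+\nu z$. This is the first identity in (ii). The second follows from $(1+\Lambda)J+\nu=a+b+\Lambda J-2z$.

Condition (4.1) implies $\rho\Lambda<a\le2ab/(a+b)$. Hence $2\gamma^2\ge\rho\Lambda(a+b+\Lambda J)$, that is, $p\gamma\ge\rho\Lambda$. It also gives
$$\gamma^2(a+b)^2\le ab\big[(a+b)^2+2(a+b)\Lambda J\big]\le ab\,(a+b+\Lambda J)^2.$$
The last inequality is strict if $J>0$, and clearly $p=q$ if $J=0$. ∎

Write
$$D_k:=\phi(x^k)-\phi(x^{k+1}),\qquad u_0^k:=\nabla\phi(x^k),\qquad u_1^k:=\nabla\phi(y^k),\qquad u_2^k:=\nabla\phi(x^{k+1}).$$

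**Lemma 4.3.** *For every $k$ and $i=0,1,2$, the following statements hold.*

*(i) $Q(u_0^k,d^k)\le0$, $\|u_0^k\|\le b\|d^k\|$ and $\|u_i^k\|\le(b+\ell(1+\Lambda))\|d^k\|$.*

*(ii) $D_k-\rho\lambda_k^2\|d^k\|^2\ge\phi(x^k)-\phi(y^k)\ge\alpha\|d^k\|^2$.*

*(iii) $\phi(x)\ge\phi(y^k)+\langle u_i^k,x-y^k\rangle-\frac\ell2(1+\Lambda)^2\|d^k\|^2$ for all $x$.*

*Proof.* Item (i) follows from $u_0^k=-H_kd^k/\beta$, Lemma 2.3 and the Lipschitz continuity of $\nabla\phi$. Item (ii) follows from (1.2), Lemma 2.1 and $-\langle u_0^k,d^k\rangle\ge a\|d^k\|^2$. For (iii), let $\xi\in\{x^k,y^k,x^{k+1}\}$. Convexity and Lemma 2.1 give
$$\phi(x)\ge\phi(\xi)+\langle\nabla\phi(\xi),x-\xi\rangle\ge\phi(y^k)+\langle\nabla\phi(\xi),x-y^k\rangle-\tfrac\ell2\|y^k-\xi\|^2.\qquad∎$$

**Proposition 4.4.** *Assume (4.1). For every $k$ and every $v\in\mathbb R^n$,*
$$\begin{aligned}2\Big(\frac\gamma p-z\Big)\frac{D_k}{1+\lambda_k}\ge{}&\|u_0^k+zd^k\|^2+(\gamma^2-z^2)\big(2\langle d^k,v\rangle-\|v\|^2\big)\\&-\big\langle J(u_1^k-u_0^k)+\nu(u_2^k-u_0^k),v\big\rangle.\end{aligned}\tag{4.3}$$

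*Proof.* We omit the index $k$ on vectors. By (4.1) and Lemma 4.3(ii), the function
$$t\mapsto\frac{\phi(x)-\phi(y)+\rho t^2\|d\|^2}{1+t}$$
has a nonpositive derivative on $[0,\Lambda]$. Its value at $\lambda_k$ is at most $D_k/(1+\lambda_k)$. Comparing with its value at $\Lambda$, and applying Lemma 2.2 with step $1$, we obtain
$$(1+\Lambda)\frac{D_k}{1+\lambda_k}\ge-\langle u_0,d\rangle+\rho\Lambda^2\|d\|^2-\frac\ell2\|d-v\|^2-\langle u_1-u_0,v\rangle.$$
Lemma 2.2 with step $1+\lambda_k\le1+\Lambda$ gives
$$\frac{D_k}{1+\lambda_k}\ge-\langle u_0,d\rangle-z_0\|d-v\|^2-\langle u_2-u_0,v\rangle.$$
Multiply these inequalities by $J$ and $\nu$, respectively, and add them to $0\ge Q(u_0,d)$. By Lemma 4.2, the left side of the sum is that of (4.3). The right side is at least
$$\|u_0\|^2+2z\langle u_0,d\rangle+\gamma^2\|d\|^2-(\gamma^2-z^2)\|d-v\|^2-\langle J(u_1-u_0)+\nu(u_2-u_0),v\rangle,$$
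which equals the right side of (4.3). ∎

### 4.2. Iteration-complexity bounds

We now convert (4.3) into a rate. The vector $v$ will be the velocity of the iterates averaged over many steps. Convexity makes the last term of (4.3) vanish in that average.

**Proposition 4.5.** *Let $p\in(0,1]$, $\gamma>0$, $z\in[0,\gamma]$ and $J,\nu\ge0$ be any constants, not necessarily those defined above, for which (4.3) holds in every run. For each $r\in(0,p)$ there is $C>0$, independent of the dimension and of the run, such that for all $N\ge1$,*
$$N\big(\phi(x^N)-\phi^*\big)+\|x^N-x^*\|^2\le CN^{1-r}\big(\|x^0-x^*\|^2+\phi(x^0)-\phi^*\big).\tag{4.4}$$

*Proof.* **Step 1: interpolation.** Put $\tau_k=\sum_{j<k}(1+\lambda_j)$. Let $X$ and $F$ be the piecewise affine functions on $[0,\infty)$ with $X(\tau_k)=x^k-x^*$ and $F(\tau_k)=\phi(x^k)-\phi^*$. On $(\tau_k,\tau_{k+1})$, set $U_i=u_i^k$. On that interval, $\dot X=d^k$ and $-\dot F=D_k/(1+\lambda_k)$.

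There is a constant $c_0$, depending only on the parameters, such that for almost every $\tau$, all $\tau'\ge0$ and $i=0,1,2$,
$$\|\dot X(\tau)\|^2+\|U_i(\tau)\|^2\le-c_0\dot F(\tau),\tag{4.5}$$
$$\begin{aligned}\langle U_i(\tau),X(\tau')-X(\tau)\rangle&\le F(\tau')-F(\tau)-c_0\dot F(\tau),\\ \langle U_0(\tau),X(\tau)\rangle&\ge F(\tau)+c_0\dot F(\tau).\end{aligned}\tag{4.6}$$
Inequality (4.5) follows from Lemma 4.3(i) and (ii). For (4.6), let $\tau\in(\tau_k,\tau_{k+1})$ and apply Lemma 4.3(iii) at $x^*+X(\tau')$ and at $x^*$. Then use
$$\phi(x^*+X(\tau'))-\phi^*\le F(\tau'),\qquad\phi(y^k)-\phi^*\ge F(\tau)-D_k,$$
and $\|x^*+X(\tau)-y^k\|\le(1+\Lambda)\|d^k\|$. Each error term is at most a constant multiple of $D_k$, and $D_k\le-(1+\Lambda)\dot F(\tau)$.

Define $V(\tau)=\tau F(\tau)+\frac{p\gamma}2\|X(\tau)\|^2$. We claim that there is $T_0\ge1$, the same for all runs, such that
$$V(2T)\le2^{1-r}V(T)\qquad\text{for all }T\ge T_0.\tag{4.7}$$
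This claim proves the proposition. Indeed, (4.5) gives $\|X(\tau)\|\le\|X(0)\|+\sqrt{c_0\tau F(0)}$. Hence $V\le C'(\|X(0)\|^2+F(0))$ on $[0,2T_0]$. Iterating (4.7) yields $V(\tau)\le C'\tau^{1-r}(\|X(0)\|^2+F(0))$ for $\tau\ge1$. Since $N\le\tau_N\le(1+\Lambda)N$, (4.4) follows.

**Step 2: compactness.** Suppose that the claim fails. Then there are runs in $\mathbb R^{n_j}$ and times $T_j\to\infty$ that violate (4.7). For the $j$th run, put $\Theta_j=V(T_j)$. This number is positive, since otherwise (4.5) would give $V(2T_j)=0$. For $s\in[1,2]$, define from that run
$$x_j(s)=\frac{X(T_js)}{\sqrt{\Theta_j}},\qquad f_j(s)=\frac{T_jF(T_js)}{\Theta_j},\qquad u_{i,j}(s)=\frac{T_jU_i(T_js)}{\sqrt{\Theta_j}}.$$
This rescaling preserves (4.3) and (4.5). In (4.6), it replaces $c_0$ by $c_0/T_j$. Moreover,
$$f_j(1)+\tfrac{p\gamma}2\|x_j(1)\|^2=1,\qquad 2f_j(2)+\tfrac{p\gamma}2\|x_j(2)\|^2>2^{1-r}.\tag{4.8}$$
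The functions $f_j$ are nonincreasing, with values in $[0,1]$. Thus $\dot x_j$ and $u_{i,j}$ are bounded in $L^2$, and the $x_j$ are uniformly bounded and equicontinuous.

Let $\mathcal H$ be a Hilbert space with orthonormal basis $e_1,e_2,\dots$. Enumerate the rationals in $[1,2]$ as $s_1,s_2,\dots$. By Gram–Schmidt, we can embed $\mathbb R^{n_j}$ in $\mathcal H$ by a linear isometry so that $x_j(s_m)\in\operatorname{span}\{e_1,\dots,e_m\}$ for every $m$. A diagonal argument and equicontinuity give a subsequence along which $x_j\to x$ uniformly in norm.

Passing to a further subsequence, $f_j\to f$ pointwise by Helly's theorem. We may also assume that $u_{i,j}\rightharpoonup u_i$ and that $\dot x_j$ converges weakly, both in $L^2([1,2];\mathcal H)$. Then $x$ is absolutely continuous and $\dot x_j\rightharpoonup\dot x$.

**Step 3: inequalities for the limit.** Integrate the rescaled inequalities (4.6) over a measurable set of times. Their error terms contribute at most $c_0/T_j$. Passing to the limit shows that, for almost every $s$ and every rational $s'\in[1,2]$,
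$$\langle u_i(s),x(s')-x(s)\rangle\le f(s')-f(s),\qquad\langle u_0(s),x(s)\rangle\ge f(s).$$
Both $x$ and $f$ are differentiable almost everywhere. Letting $s'$ tend to $s$ from each side gives
$$\langle u_i,\dot x\rangle=\dot f\quad\text{almost everywhere},\qquad i=0,1,2.\tag{4.9}$$

Because $\gamma\ge z$, inequality (4.3) remains true for $v\in\mathcal H$: a component of $v$ orthogonal to $\mathbb R^{n_j}$ can only lower its right side. Apply the rescaled inequality at each time with $v$ equal to $\dot x$, and integrate over $[s,s']$. By (4.9), the integral of the last term tends to zero. Weak lower semicontinuity of the norm therefore gives
$$2(\gamma/p-z)\big(f(s)-f(s')\big)\ge\int_s^{s'}\Big(\|u_0+z\dot x\|^2+(\gamma^2-z^2)\|\dot x\|^2\Big).$$
Differentiating and using (4.9), we obtain $\|u_0\|^2+\gamma^2\|\dot x\|^2\le-2\gamma\dot f/p$. Equivalently,
$$\|u_0+\gamma\dot x\|^2\le-\frac{2\gamma(1-p)}p\,\dot f\quad\text{almost everywhere}.\tag{4.10}$$

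**Step 4: a Lyapunov function.** Let $\mathcal V(s)=sf(s)+\frac{p\gamma}2\|x(s)\|^2$. By (4.10) and the arithmetic–geometric mean inequality,
$$p\|x\|\,\|u_0+\gamma\dot x\|\le-s\dot f+\frac{(1-p)p\gamma}{2s}\|x\|^2.$$
Since $\langle u_0,x\rangle\ge f$, it follows that almost everywhere
$$\dot{\mathcal V}=f+s\dot f+p\langle x,u_0+\gamma\dot x\rangle-p\langle x,u_0\rangle\le\frac{1-p}s\,\mathcal V.$$
Thus $s^{p-1}\mathcal V(s)$ has a nonpositive derivative almost everywhere. It is the sum of an absolutely continuous function and the nonincreasing function $s^pf(s)-\int_1^spt^{p-1}f(t)\,dt$. Hence it is nonincreasing, and $\mathcal V(2)\le2^{1-p}\mathcal V(1)$. But (4.8) gives $\mathcal V(1)=1$ and $\mathcal V(2)\ge2^{1-r}>2^{1-p}$. This contradiction proves (4.7). ∎

**Theorem 4.6.** *Assume (4.1), and let $p$ be given by (4.2). For each $r\in(0,p)$ there is $C>0$ such that every run of Algorithm 1, in every dimension, satisfies, for all $N\ge1$,*
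$$\phi(x^N)-\phi^*\le CN^{-r}\|x^0-x^*\|^2,\qquad\|x^N-x^*\|\le CN^{(1-r)/2}\|x^0-x^*\|.$$

*Proof.* Combine Lemma 4.2 and Propositions 4.4 and 4.5 with $\phi(x^0)-\phi^*\le\frac\ell2\|x^0-x^*\|^2$. ∎

If $J=0$, the proof does not need (4.1). In particular, $\omega=\varpi$ gives $p=1$ for all $\Lambda$ and $\rho$, so boosting by itself does not lower the exponent.

### 4.3. Worst-case examples and the exact exponent

This subsection shows that the exponent in Theorem 4.6 cannot be improved. The examples combine a slowly drifting component with a planar oscillator, whose strength is the parameter $m$ below.

**Proposition 4.7.** *Let $\lambda,\gamma,\epsilon>0$, $r\in(0,1)$, $m\ge0$ and $z\in\mathbb R$ be arbitrary, subject to $\ell\le z\le\ell(1+\lambda)/2$ if $m>0$. There are $c,C>0$ with the following property. For every $N\ge1$ there exist $n\le C\log(N+1)$, a function $\phi\in\mathcal F_\ell$ on $\mathbb R^n$ with $\min\phi=\phi(0)=0$, points $x^0,\dots,x^N$ and numbers $\pi_k>0$ such that:*

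*(i) $\|x^0\|\le C$, $\ \phi(x^N)\ge cN^{-r}$ and $\operatorname{dist}(x^N,\arg\min\phi)\ge cN^{(1-r)/2}$.*

*(ii) For $k<N$, put $d^k=(x^{k+1}-x^k)/(1+\lambda)$ and $y^k=x^k+d^k$. The following relations hold with an error of at most $\epsilon\pi_k$ each:*
$$\begin{aligned}Q(\nabla\phi(x^k),d^k)&\approx\big[\gamma^2+ab-(a+b)r\gamma-(z-a)(b-z)m\big]\pi_k,\\ \|d^k\|^2&\approx(1+m)\pi_k,\\ \phi(x^k)-\phi(x^{k+1})&\approx(1+\lambda)r\gamma\,\pi_k,\\ \phi(y^k)-\phi(x^{k+1})&\approx\big[\lambda r\gamma-(z-\ell/2)m\big]\pi_k.\end{aligned}$$

*Proof.* Put $\mu=1+\lambda$ and let $K$ be a large integer. We index the points by $k=K,\dots,K+N$ and relabel them at the end. The symbol $o(1)$ denotes a scalar or vector that tends to zero as $K\to\infty$, uniformly in $k\ge K$ and in $N$.

**Step 1: the drifting component.** Let $\pi_k=k^{-1-r}$. Let $\hat\pi_k$ be the largest integer power of $1+1/K$ not exceeding $\pi_k$. The sequence $(\hat\pi_k)$ is nonincreasing, and $\hat\pi_k=(1+o(1))\pi_k$. In $\mathcal H$, define
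$$v_k=\sum_{j\ge k}\sqrt{\hat\pi_j-\hat\pi_{j+1}}\,e_j,\qquad S_k=k^{-r}\sum_{j\ge k}j^{r-1}v_j,\qquad\xi_k=\mu kS_k.$$
Then $\langle v_i,v_j\rangle=\hat\pi_{\max\{i,j\}}$, and the series defining $S_k$ converges absolutely because $r<1$. We also have
$$v_{k+1}-v_k=o(1)\sqrt{\pi_k},\qquad\xi_{k+1}=(1+1/k)^{1-r}(\xi_k-\mu v_k).\tag{4.11}$$
Since $\sum_{j\ge k}j^{r-1}\hat\pi_j=(1+o(1))/k$,
$$\begin{aligned}\langle v_k,S_k\rangle&=(1+o(1))\pi_k,\\ \|S_k\|^2&=(2+o(1))k^{-2r}\sum_{i\ge k}i^{r-2}=\Big(\frac2{1-r}+o(1)\Big)\pi_k.\end{aligned}\tag{4.12}$$

Let $\mathcal E=\operatorname{span}\{\xi_K,v_K,\dots,v_{K+N}\}$. By (4.11), it contains $\xi_K,\dots,\xi_{K+N}$. Since $v_i=v_j$ whenever $\hat\pi_i=\hat\pi_j$, its dimension is $O(K\log(N+1))$. Put $P=\operatorname{conv}\{0,\gamma v_K,\dots,\gamma v_{K+N}\}$, and define on $\mathcal E$
$$\phi_1(x)=\max_{u\in P}\Big\{\langle u,x\rangle-\frac1{2\ell}\|u\|^2\Big\}.$$
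The gradient $\nabla\phi_1(x)$ is the projection of $\ell x$ onto $P$. Thus $\phi_1\in\mathcal F_\ell$, and $\min\phi_1=\phi_1(0)=0$.

Set $\bar x^k=\xi_k+\gamma v_k/\ell$. For $j\ge k$ and every $i$, we have $0\le\langle v_j,v_i\rangle\le\langle v_j,v_k\rangle$. Hence $\gamma v_k$ maximizes $\langle\xi_k,\cdot\rangle$ over $P$. Therefore
$$\nabla\phi_1(\bar x^k)=\gamma v_k,\qquad\phi_1(\bar x^k)\ge\gamma\langle v_k,\xi_k\rangle=(\gamma\mu+o(1))k^{-r}.\tag{4.13}$$
By (4.11), the direction $\bar d^k=(\bar x^{k+1}-\bar x^k)/\mu$ equals $(1-r)S_k-v_k+o(1)\sqrt{\pi_k}$. So (4.12) gives
$$\|\bar d^k\|^2=(1+o(1))\pi_k,\qquad\langle v_k,\bar d^k\rangle=(-r+o(1))\pi_k.\tag{4.14}$$
On $[0,\mu]$, the derivative of the convex function $t\mapsto\phi_1(\bar x^k+t\bar d^k)$ lies between $\gamma\langle v_k,\bar d^k\rangle$ and $\gamma\langle v_{k+1},\bar d^k\rangle$. Consequently,
$$\phi_1(\bar x^k+t\bar d^k)-\phi_1(\bar x^{k+1})=\big((\mu-t)r\gamma+o(1)\big)\pi_k,\qquad t=0,1.\tag{4.15}$$

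**Step 2: the oscillator.** On $\mathbb R^2$, let $\phi_2$ be $\ell/2$ times the squared distance to the cone $\{(s,t):|s|\le t/\sqrt K\}$. Then $\phi_2\in\mathcal F_\ell$, and for $t\ge0$,
$$\phi_2(s,t)=\frac{\ell}{2(1+1/K)}\big(|s|-t/\sqrt K\big)_+^2.$$
Set
$$\tilde x^k=\sqrt{m\pi_k}\,\Big((-1)^k\frac\mu2,\ \sqrt K\Big(\frac\mu2-\frac z\ell\Big)\Big),\qquad\tilde d^k=\frac{\tilde x^{k+1}-\tilde x^k}\mu.$$
These vectors vanish if $m=0$. Otherwise $1\le z/\ell\le\mu/2$, so the second coordinate of $\tilde x^k$ is nonnegative. That coordinate changes by $O(\sqrt K/k)\sqrt{\pi_k}=o(1)\sqrt{\pi_k}$ in one step. Substitution gives
$$\begin{aligned}\tilde d^k&=\sqrt{m\pi_k}\,\big[(-(-1)^k,0)+o(1)\big],\\ \nabla\phi_2(\tilde x^k)&=\sqrt{m\pi_k}\,\big[((-1)^kz,0)+o(1)\big].\end{aligned}\tag{4.16}$$
It also gives, for $j\in\{k,k+1\}$,
$$\phi_2(\tilde x^j)=\Big(\frac{mz^2}{2\ell}+o(1)\Big)\pi_k,\qquad\phi_2(\tilde x^k+\tilde d^k)=\Big(\frac{m(z-\ell)^2}{2\ell}+o(1)\Big)\pi_k.\tag{4.17}$$

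**Step 3: the sum.** On $\mathcal E\times\mathbb R^2$, take $\phi(\bar x,\tilde x)=\phi_1(\bar x)+\phi_2(\tilde x)$ and $x^k=(\bar x^k,\tilde x^k)$. All four quantities in (ii) are sums over the two components. Hence (4.14)–(4.17) prove (ii) for a sufficiently large $K$, which does not depend on $N$.

Fix such a $K$. The norm of the first point does not depend on $N$, and (4.13) gives the lower bound on the last function value. Finally, convexity gives $\operatorname{dist}(x^k,\arg\min\phi)\ge\phi(x^k)/\|\nabla\phi(x^k)\|$, while $\|\nabla\phi(x^k)\|=O(\sqrt{\pi_k})$. This proves (i). ∎

We can now prove the main result.

**Theorem 4.8.** *Assume $\omega<\varpi$ and (4.1), and let $p$ be given by (4.2). Then*
$$W_N=N^{-p+o(1)}.$$
*More precisely, for each $r\in(p,1)$ there is $c>0$ such that, for every $N\ge1$, some run of Algorithm 1 in dimension $O(\log(N+1))$, with $x^0\ne x^*$, satisfies*
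$$\phi(x^N)-\phi^*\ge cN^{-r}\|x^0-x^*\|^2,\qquad\operatorname{dist}(x^N,\arg\min\phi)\ge cN^{(1-r)/2}\|x^0-x^*\|.$$

*Proof.* We have $p\le q<1$. By Theorem 4.6, it suffices to construct the runs. Apply Proposition 4.7 with $\lambda=\Lambda$, with the constants $\gamma$ and $z$ used in (4.2), and with
$$m=\frac{\Lambda(p\gamma-\rho\Lambda)}{z+\eta}\ \text{ if }J>0,\qquad m=0\ \text{ if }J=0.$$
Lemma 4.2(iii) gives $m\ge0$. If $J>0$, then $\ell<a<z\le z_0$, as the proposition requires.

In both cases, $(z-a)(b-z)m=J\Lambda(p\gamma-\rho\Lambda)$. Up to an error $O(\epsilon)$, the quotient $Q(\nabla\phi(x^k),d^k)/\pi_k$ is therefore
$$2\gamma^2-(a+b)r\gamma-\Lambda Jp\gamma=-(a+b)\gamma(r-p)<0.$$
Up to an error $O(\epsilon)$, the quotient $[\phi(y^k)-\phi(x^{k+1})-\rho\Lambda^2\|d^k\|^2]/\pi_k$ is
$$\Lambda r\gamma-\rho\Lambda^2-(z+\eta)m\ge\Lambda\gamma(r-p)>0,\tag{4.18}$$
and the first inequality is an equality when $J>0$.

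Choose $\epsilon$ small enough to preserve both signs. Lemma 2.3 provides an admissible $H_k$ with $d^k=-\beta H_k^{-1}\nabla\phi(x^k)$. By (4.18), the first trial step $\Lambda$ passes (1.2). Thus $x^0,\dots,x^N$ is a run of Algorithm 1, and Proposition 4.7(i) completes the proof. ∎

**Corollary 4.9.** *Under the assumptions of Theorem 4.8, $p^*=q$ if $\Lambda\le\lambda_-$, and $p^*<q$ if $\Lambda>\lambda_-$. As $\rho\to0$, $p^*$ tends to (1.3).*

*Proof.* Since $a<z_1<b$, we have $J>0$ exactly when $z_0>a$, that is, when $\Lambda>\lambda_-$. The first statement follows from Lemma 4.2(iii).

Formula (4.2) is continuous at $\rho=0$. There, the numbers $a+\eta$, $b+\eta$, $z_0+\eta$ and $z_1+\eta$ equal $\ell/2$ times $\lambda_-$, $\lambda_+$, $\Lambda$ and $\sqrt{\lambda_-\lambda_+}$, respectively. Substitution gives $\Lambda J=\ell G/2$, and hence (1.3). ∎

### 4.4. The roles of the Armijo constant and the auxiliary point

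We first remove condition (4.1), at the cost of a constant factor in the exponent.

**Theorem 4.10.** *Let $\omega<\varpi$. There are $c,C>0$, depending only on $a,b,\ell,\zeta$, such that for all $\Lambda>0$ and $\rho>0$,*
$$c\min\{1,\Lambda^{-1}+\sqrt\rho\}\le p^*\le C\min\{1,\Lambda^{-1}+\sqrt\rho\}.$$

*Proof.* Let $\theta=\min_{0\le t\le\Lambda}(\alpha+\rho t^2)/(1+t)$, so that $0<\theta\le\alpha<b$. Lemma 4.3 gives
$$\frac{2b^2}\theta\,\frac{D_k}{1+\lambda_k}\ge2b^2\|d^k\|^2\ge\|u_0^k\|^2+b^2\big(2\langle d^k,v\rangle-\|v\|^2\big).$$
This is (4.3) with $(p,\gamma,z,J,\nu)=(\theta/b,b,0,0,0)$. Proposition 4.5 yields $p^*\ge\theta/b$. Clearly $\theta\ge\alpha/(1+\Lambda)$. Treating $t\le1$ and $t\ge1$ separately also gives $\theta\ge\min\{\alpha/2,\sqrt{\alpha\rho}\}$. This proves the first inequality.

For the second, we first show that $p^*\le1$. On $\mathbb R$, take $x^0=1$ and
$$\phi(x)=\max_{|u|\le\delta}\Big\{ux-\frac{u^2}{2\ell}\Big\},\qquad\delta=\min\Big\{\frac\ell2,\frac a{2(1+\Lambda)N}\Big\}.$$
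Each step has length at most $1/(2N)$. Hence $x^N\ge1/2$ and $\phi(x^N)\ge\delta/4$.

Now let $\lambda$ be the largest of $\Lambda,\zeta\Lambda,\dots$ with $\rho\lambda(\lambda+2)\le\alpha$, and suppose first that $\lambda\ge\lambda_+$. Compute the constants in (4.2), and construct the example of Theorem 4.8, with $\lambda$ in place of $\Lambda$. Then $z=z_1$ and
$$J=\big(\sqrt{b+\eta}-\sqrt{a+\eta}\big)^2\ge\big(\sqrt{b+\alpha}-\sqrt{a+\alpha}\big)^2>0,\qquad\gamma^2\le ab+\alpha J.$$
Thus $p\le2\gamma/(\lambda J)\le C_1/\lambda$, where $C_1$ depends only on $a,b,\ell$.

We check that backtracking from $\Lambda$ selects $\lambda$. A trial step $t$ is accepted exactly when
$$\chi_k(t):=\frac{\phi(y^k+td^k)-\phi(y^k)}t+\rho t\|d^k\|^2\le0.$$
By (4.18), $\chi_k(\lambda)=(-\gamma(r-p)+O(\epsilon))\pi_k$. For $t\ge\lambda/\zeta$, convexity gives
$$\chi_k(t)\ge\chi_k(\lambda)+\rho\lambda(\zeta^{-1}-1)\|d^k\|^2.$$
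Take $r-p$ small, and then $\epsilon$ small. All larger trial steps are then rejected, and $\lambda$ is accepted. Hence $p^*\le p\le C_1/\lambda$.

If $\lambda<\lambda_+$, we use $p^*\le1$ instead. In both cases, $p^*\le C_2/(1+\lambda)$. Finally, either $\lambda=\Lambda$, or $(1+\lambda/\zeta)^2>\alpha/\rho$ and so $1/(1+\lambda)\le\zeta^{-1}\sqrt{\rho/\alpha}$. ∎

To isolate the effect of the auxiliary point, consider the method that searches from $x^k$. It uses the same direction $d^k$ and sets $x^{k+1}=x^k+td^k$. Here $t$ is the largest of $1+\Lambda,\ \zeta(1+\Lambda),\dots$ such that
$$\phi(x^k+td^k)\le\phi(x^k)-\rho t^2\|d^k\|^2.$$
Its first trial point is the same as that of BSSM.

**Theorem 4.11.** *Let $\omega<\varpi$ and $\Lambda>\lambda_-$. Put $\hat z=\min\{z_0,(a+b)/2\}$ and $E=(\hat z-a)(b-\hat z)>0$. The worst-case exponent of the search from $x^k$ is at most*
$$\hat p:=\frac{2\rho(1+\Lambda)\sqrt{ab+E}}E.$$
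*In particular, it tends to zero with $\rho$, whereas the exponent of BSSM tends to the positive number (1.3).*

*Proof.* The one-dimensional example above shows that the exponent is at most $1$. So assume $\hat p<1$, and let $r\in(\hat p,1)$. Apply Proposition 4.7 with
$$\lambda=\Lambda,\qquad z=\hat z,\qquad\gamma=\sqrt{ab+E},\qquad m=(\gamma^2+ab)/E.$$
Then $1+m=2\gamma^2/E$. Up to errors $O(\epsilon)\pi_k$,
$$Q(\nabla\phi(x^k),d^k)\approx-(a+b)r\gamma\,\pi_k,$$
$$\phi(x^k)-\phi(x^{k+1})-\rho(1+\Lambda)^2\|d^k\|^2\approx(1+\Lambda)\gamma(r-\hat p)\,\pi_k.$$
For small $\epsilon$, the directions are admissible by Lemma 2.3, and the first trial is always accepted. By Proposition 4.7(i), the exponent is at most $r$. ∎

## 5. BSSM with linear constraints

This section extends the exact exponent to minimization over a polyhedron $\Omega$. Now $\phi\in\mathcal F_\ell$, and $x^*$ and $\phi^*$ refer to the constrained problem, which is assumed to have a solution.

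The constrained method of [8, Section 5] starts in $\Omega$. It takes $y^k=x^k+d^k$ to be the point of $\Omega$ that satisfies
$$\langle\nabla\phi(x^k)+H_kd^k/\beta,\ x-y^k\rangle\ge0\qquad\text{for all }x\in\Omega.\tag{5.1}$$
An active-set test and backtracking then produce $\lambda_k\in[0,\Lambda]$ such that (1.2) holds and $x^{k+1}=y^k+\lambda_kd^k\in\Omega$. We need no other property of this rule.

**Theorem 5.1.** *Assume (4.1), and let $p$ be given by (4.2). For every $r\in(0,p)$, the constrained method satisfies (4.4) with a constant independent of $n$, $\phi$, $\Omega$ and the run. If $\omega<\varpi$, this fails for every $r>p$.*

*Proof.* Put $\psi^k=-\nabla\phi(x^k)-H_kd^k/\beta$, and add $\psi^k$ to each of $u_0^k,u_1^k,u_2^k$. Then $u_0^k=-H_kd^k/\beta$ and the differences $u_i^k-u_0^k$ are unchanged, so Lemma 4.3(i) holds.

By (5.1), $\langle\psi^k,x-y^k\rangle\le0$ for $x\in\Omega$. This preserves Lemma 4.3(iii) on $\Omega$. Taking $x=x^k$ gives $-\langle\nabla\phi(x^k),d^k\rangle\ge-\langle u_0^k,d^k\rangle$. This preserves Lemma 4.3(ii) and the two inequalities combined in Proposition 4.4.

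The proof of Proposition 4.5 uses Lemma 4.3(iii) only at points of $\Omega$, so it applies unchanged. For the last statement, take $\Omega=\mathbb R^n$ and apply Theorem 4.8. ∎

## 6. Numerical values

To show the size of these effects, we evaluate the formulas at $L=3$, $\sigma=1$, $\beta=0.3$ and $\rho=10^{-3}$. These are the constants of the first experiment in [8]. We allow scale matrices with $\omega=1$ and $\varpi=4$. Then $\lambda_-=7/3$, and (4.1) holds for $\lambda_{max}\le47$. The entries below come from Theorems 4.8 and 4.11, not from simulations.

| $\lambda_{max}$ | Exponent of BSSM | Exponent of the search from $x^k$ |
|---|---|---|
| $\le7/3$ | $0.800$ | not covered by Theorem 4.11 |
| $4$ | $0.437$ | at most $0.0055$ |
| $10$ | $0.242$ | at most $0.0074$ |
| $40$ | $0.101$ | at most $0.028$ |

## 7. Conclusions

We have determined the dimension-free exponent of BSSM on convex objectives under (4.1), with and without linear constraints. Boosting is harmless for this exponent exactly when $\lambda_{max}\le2\omega/(\beta\ell)-1$. That range always contains $\lambda_{max}\le1$, and hence the value $0.8$ used in [8]. Longer trial steps lower the exponent, and the auxiliary point keeps it from vanishing as $\rho\to0$.

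Some questions remain open. Outside (4.1), we have determined the exponent only up to a constant factor, and we have not decided whether the factor $N^{o(1)}$ can be removed. The examples use scale matrices chosen against the method, in a dimension that grows logarithmically with $N$. It would be useful to know whether diagonal scalings, or particular rules for choosing $H_k$, have a better exponent.
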